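# ONE MEAN VALUE STEP SUFFICES: A SHORT PROOF OF THE EULER–HEUN REVERSAL AT EQUAL NFE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given the same number of score evaluations (NFE), Heun's method can be closer than Euler's to a learned probability flow and yet farther from the data. Anonymous (2026) proves this in $W_2$ for a fixed Gaussian model at all large even budgets. We derive that theorem, including its constants, from one application of the mean value theorem to $t\mapsto t^N$. The same calculation serves both solvers and gives both rankings. We also give a much shorter proof of the nonlinear extension. It computes no error coefficient, because the coefficients are uniform limits of quantities that depend continuously on the field. The hypothesis weakens as a result: a $C_b^3$ bound and smallness in the uniform norm replace smallness in $C_b^5$. The results remain one-dimensional.

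## 1 INTRODUCTION

A deterministic diffusion sampler discretizes an ODE built from an imperfect score. Its output differs from the ideal output by a bias $B$, due to the score, plus a solver error $E_m$. Reducing $\|E_m\|$ can increase $\|B+E_m\|$. The main theorem of Anonymous (2026), called *the source* below, gives one smooth field for which this happens at every large budget when Euler is replaced by Heun. A companion proposition extends the conclusion to nearby nonlinear fields.

In the source's model, the learned flow multiplies its input by $e^a$. A solver of order $p$ with $N$ steps multiplies it by $\tau^N$, where $\tau$ is the degree-$p$ Taylor approximation of $e^{a/N}$. Our proof rests on the relation

$$\boxed{\tau^N-e^a=N\xi^{N-1}\big(\tau-e^{a/N}\big)\sim-\frac{e^a\,a^{p+1}}{(p+1)!\,N^p},}\tag{1}$$

where $\xi$ lies between $\tau$ and $e^{a/N}$. Thus the first omitted term of the exponential series gives the order, constant, and sign of the error together.

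This note makes two contributions.

- **One estimate for the main theorem.** Every assertion of the source's Theorem 1 follows from Equation 1. Section 4.2 contains the whole proof.
- **Nonlinear stability without defect formulas.** One stability inequality gives both a uniform error expansion and the continuity of its leading coefficient. This proves the source's Proposition 2 for a larger class of perturbations (Appendix A).

The model and the reversal are due to the source. None of its results is assumed here.

## 2 RELATED WORK AND SCOPE

**The original proofs.** The only earlier proofs we know are in Appendices H.2 and G of the source. The Gaussian proof treats signs and sizes separately. It orders the endpoints using $1+x<e^x<1+x+x^2/2$ for $x<0$, then finds the rates from two logarithmic expansions. Heun's expansion must be carried to third order, through a cancellation at second order. Equation 1 replaces all of these steps. For the nonlinear result we keep the source's outline of uniform remainders, negative alignment, and monotone coupling, but prove the first two differently. Table 1 compares the arguments.

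Table 1: What each proof requires.

| Step | Source | This note |
|---|---|---|
| Gaussian rates | Two logarithmic expansions, then exponentiation | One mean value step |
| Gaussian target ranking | Two exponential inequalities and an ordering of four scales | Read from the same step |
| Nonlinear expansion | Explicit defects, a preliminary error bound, a linearized recursion, and a Riemann-sum comparison | One residual estimate |
| Continuity of coefficients | Estimates of the flow Jacobian and of each defect term | A uniform limit |
| Perturbation class | Small in $C_b^5$ | Bounded in $C_b^3$, uniformly small |

**Classical error analysis.** The tools used here are standard. Equation 1 is a scalar form of the usual passage from local to global error (Hairer et al., 1993, Section II.3), and its constants are classical. Expansions of the global error go back to Henrici (1962) and Gragg (1965). In Lemma 3 we correct the trajectory by its leading error to gain one order of consistency, an idea taken from Hairer & Lubich (1984); see also Hairer et al. (1993, Section II.8). We prove the lemma in full, since we need uniformity in the field and control of an unbounded initial state.

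**Diffusion samplers.** Pierret & Galerne (2025) compute exact Wasserstein errors for Gaussian data, and Beyler & Bach (2025) bound the errors of Euler and Heun more generally. Jiao et al. (2025) and Hurault et al. (2026) study leading errors of first-order samplers. Our proofs do not use these results.

## 3 SETUP: TWO ERRORS ON ONE PROBABILITY SPACE

### 3.1 The learned VP flow

Let the target be $P^\star=\mathcal N(0,\lambda)$. Under the variance-preserving (VP) diffusion $\mathrm dX_t=-\beta X_t\,\mathrm dt+\sqrt{2\beta}\,\mathrm dW_t$, the variance at time $t$ is $v_t=1+(\lambda-1)e^{-2\beta t}$ and the score is $-x/v_t$. An approximate score $\widehat s$ defines the reverse flow

$$Y'=f(u,Y),\qquad f(u,y)=\beta\big(y+\widehat s_{T-u}(y)\big),\qquad Y(0)=Z\sim\mathcal N(0,\sigma^2),$$

on $[0,T]$, where $\sigma=\sqrt{v_T}$. Write $P_\theta$ for the law of $Y(T)$. With the exact score, the endpoint is $k_\star Z\sim P^\star$, where $k_\star=\sqrt\lambda/\sigma$.

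### 3.2 Equal budgets and $W_2$

Both solvers start at $y_0=Z$ and iterate $y_{n+1}=y_n+h\Phi(nh,y_n,h)$ with $h=T/N$. Their increments are

$$\Phi_{\mathrm E}(u,y,h)=f(u,y),\qquad \Phi_{\mathrm H}(u,y,h)=\tfrac12\big[f(u,y)+f\big(u+h,\,y+hf(u,y)\big)\big].$$

Put $p=1$ for Euler and $p=2$ for Heun. An even budget $M$ then allows $N=M/p$ steps, and all limits in $M$ are taken along even integers. For $m\in\{\mathrm E,\mathrm H\}$, let $P_m^M$ be the law of $y_N$. With $\|\cdot\|$ the $L_2$ norm, define

$$B=Y(T)-k_\star Z,\qquad E_m=y_N-Y(T),\qquad D_m=\|E_m\|,\qquad R_m=\|B+E_m\|.$$

For $k,l\ge0$, the laws of $kZ$ and $lZ$ satisfy

$$W_2\big(\mathcal L(kZ),\mathcal L(lZ)\big)=\sigma|k-l|.\tag{2}$$

Indeed, any coupling $(V,V')$ has $\|V-V'\|\ge\big|\|V\|-\|V'\|\big|=\sigma|k-l|$, and $(kZ,lZ)$ attains this value.

## 4 THE REVERSAL AND ITS LOCAL STABILITY

### 4.1 A fixed field with opposite rankings

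**Theorem 1** (Fixed-field reversal; Anonymous, 2026, Theorem 1)**.** *Let $\lambda\in(0,1)$ and $\beta,T>0$, so that $k_\star<1$. Take $a\in(\log k_\star,0)$, put $q=a/T$, and let*

$$\widehat s_t(x)=-x/v_t+\delta_q(t)x,\qquad \delta_q(t)=q/\beta-1+v_t^{-1}.$$

*Then $f(u,y)=qy$, and*

$$D_{\mathrm E}\sim\frac{c_{\mathrm E}}{M},\qquad D_{\mathrm H}\sim\frac{c_{\mathrm H}}{M^2},\qquad c_{\mathrm E}=\tfrac12\sigma e^aa^2>0,\quad c_{\mathrm H}=-\tfrac23\sigma e^aa^3>0.\tag{3}$$

*For every even $M$ beyond a threshold depending only on $(\lambda,\beta,T,a)$,*

$$\begin{aligned}
W_2(P_{\mathrm H}^M,P_\theta)=D_{\mathrm H}&<D_{\mathrm E}=W_2(P_{\mathrm E}^M,P_\theta),\\
W_2(P_{\mathrm E}^M,P^\star)=R_{\mathrm E}&<R_{\mathrm H}=W_2(P_{\mathrm H}^M,P^\star).
\end{aligned}\tag{4}$$

*Finally, $R_{\mathrm H}-R_{\mathrm E}\sim c_{\mathrm E}/M$ and $R_{\mathrm E}/R_{\mathrm H}\to1$.*

For $g:[0,T]\times\mathbb R\to\mathbb R$, write $\|g\|_{C_b^r}=\max_{i+j\le r}\|\partial_u^i\partial_y^jg\|_\infty$.

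**Proposition 2** (Nonlinear stability)**.** *Keep the parameters of Theorem 1 and fix $K>0$. There are $\varepsilon>0$ and an even $M_0$ such that Equation 4 holds for the field $f(u,y)=qy+g(u,y)$ whenever*

$$g\in C_b^3,\qquad \|g\|_{C_b^3}\le K,\qquad \|g\|_\infty<\varepsilon,$$

*and $M\ge M_0$ is even. Uniformly over these $g$, we have $R_{\mathrm E}/R_{\mathrm H}\to1$ and*

$$\begin{aligned}
D_{\mathrm E}&=c_{\mathrm E}(g)M^{-1}+O(M^{-2}),\\
D_{\mathrm H}&=c_{\mathrm H}(g)M^{-2}+O(M^{-3}),\\
R_{\mathrm H}-R_{\mathrm E}&=c_R(g)M^{-1}+O(M^{-2}).
\end{aligned}\tag{5}$$

*The three coefficients are bounded below by a positive constant independent of $g$.*

Taking $K=1$ and $\varepsilon_0=\min\{\varepsilon,1\}$ gives the source's Proposition 2, whose hypothesis is $\|g\|_{C_b^5}<\varepsilon_0$. The present class is strictly larger: for large $n$ it contains $g=n^{-3}\sin(ny)$, whose $C_b^5$ norm is $n^2$.

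### 4.2 Why one estimate gives both rankings

*Proof of Theorem 1.* Substitution gives $f(u,y)=qy$, so $Y(T)=e^aZ$. Since $hq=a/N$, each solver step multiplies the state by $\tau=\sum_{j=0}^p(a/N)^j/j!$. The numerical endpoint is therefore $k_mZ$ with $k_m=\tau^N$.

By the mean value theorem,

$$k_m-e^a=\tau^N-(e^{a/N})^N=N\xi^{N-1}\big(\tau-e^{a/N}\big)$$

for some $\xi$ between $\tau$ and $e^{a/N}$. Both of these numbers are $1+a/N+O(N^{-2})$, so $\xi^{N-1}\to e^a$. Also $\tau-e^{a/N}\sim-(a/N)^{p+1}/(p+1)!$. This proves Equation 1, which for $N=M/p$ reads

$$\sigma(k_{\mathrm E}-e^a)\sim-c_{\mathrm E}/M,\qquad \sigma(k_{\mathrm H}-e^a)\sim c_{\mathrm H}/M^2.\tag{6}$$

Both scales tend to $e^a>k_\star>0$, so they exceed $k_\star$ for large $M$. Then

$$D_m=\sigma|k_m-e^a|,\qquad R_m=\sigma(k_m-k_\star),$$

and these are the stated $W_2$ distances by Equation 2. Equation 6 now gives Equation 3 and $R_{\mathrm H}-R_{\mathrm E}=\sigma(k_{\mathrm H}-k_{\mathrm E})\sim c_{\mathrm E}/M$. Hence both strict inequalities hold for large $M$. The two target errors tend to $\sigma(e^a-k_\star)>0$, so their ratio tends to one. □

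**An exact criterion.** Although the proof does not need it, the budgets with a reversal have a simple description. With $x=a/M$, one Heun step has factor $(1+x)^2+x^2$, while two Euler steps have factor $(1+x)^2$. Hence $0\le k_{\mathrm E}<k_{\mathrm H}$ for every even $M$. Points below the midpoint of these scales are closer to $k_{\mathrm E}$, and points above it are closer to $k_{\mathrm H}$. Thus Equation 4 holds at a given even budget exactly when

$$k_\star<\tfrac12(k_{\mathrm E}+k_{\mathrm H})<e^a.$$

## 5 LIMITATIONS AND CONCLUSION

The source's proof of Theorem 1 is already short, so the saving there is modest in length. One calculation replaces two expansions and a separate sign argument. The saving is larger for Proposition 2, where the defect formulas and their perturbation estimates are no longer needed.

We give no numerical values for $\varepsilon$ or $M_0$. The nonlinear $W_2$ identities use dimension one, and $\varepsilon$ depends on the derivative bound $K$. The results do not say how often trained scores produce a reversal.

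## AI USE STATEMENT

An AI system developed and wrote this note. The proofs have not been checked by a proof assistant.

## REPRODUCIBILITY STATEMENT

No claim depends on computation. Beyond calculus and elementary ODE theory, the only external result is the optimality of monotone couplings on the line. It is stated in Appendix A.3 and used only for Proposition 2.

## A PROOF OF PROPOSITION 2

Throughout, $f=qy+g$ with $\|g\|_{C_b^3}\le K$, and $\Phi$ is either solver's increment. Constants depend only on $K$ and the parameters of Theorem 1.

Put $\ell=|q|+K$. Then $|f_y|\le\ell$ and $|\Phi_y|\le L:=\ell+T\ell^2/2$. For any sequence $(w_n)$ with $w_0=y_0$, this gives the stability inequality

$$|w_N-y_N|\le Te^{LT}\max_{n<N}\Big|\Phi(nh,w_n,h)-\frac{w_{n+1}-w_n}{h}\Big|.\tag{7}$$

To see this, call the maximum $r$ and iterate $|w_{n+1}-y_{n+1}|\le(1+hL)|w_n-y_n|+hr$.

### A.1 A uniform expansion

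**Lemma 3.** *For each solver there is $A_m(g)\in L_2$, independent of $M$, such that*

$$\|A_m(g)\|\le C,\qquad \|M^pE_m-A_m(g)\|\le C/M\quad\text{for every even }M.\tag{8}$$

*Proof.* Fix the initial state $Z=z$. Write $\widetilde O(h^j)$ for a quantity bounded by $C(1+|z|)^Ch^j$, uniformly over $u,h\ge0$ with $u+h\le T$.

The field has linear growth, and its derivatives of orders one to three are bounded. By Gronwall's inequality and the chain rule, $Y$ is $C^4$, and it and its first four derivatives are $\widetilde O(1)$. Likewise, $\Phi$ and its derivatives through order three are bounded by a fixed polynomial in $|y|$. Hence the truncation error

$$\rho(u,h)=\Phi(u,Y(u),h)-\int_0^1Y'(u+sh)\,\mathrm ds$$

is $C^3$, with derivatives through order three of size $\widetilde O(1)$. For both solvers $\rho(u,0)=0$. For Heun, also $\partial_h\rho(u,0)=\frac12(f_u+ff_y)-\frac12Y''=0$. Since $p+1\le3$, Taylor's theorem gives

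$$\rho(u,h)=h^pd(u)+\widetilde O(h^{p+1}),$$

where $d(u)=\partial_h^p\rho(u,0)/p!$ and $d,d'=\widetilde O(1)$.

Let $U$ solve

$$U'=f_y(u,Y)U+d,\qquad U(0)=0.$$

Then $|U|\le Te^{\ell T}\sup|d|=\widetilde O(1)$. The equation and its derivative give $U',U''=\widetilde O(1)$.

Now insert the curve $w=Y+h^pU$ into the scheme. For $y$ between $Y(u)$ and $w(u)$, the bounds on the second derivatives of $\Phi$ give

$$\Phi_y(u,y,h)=\Phi_y(u,Y,0)+\widetilde O(h)=f_y(u,Y)+\widetilde O(h).$$

Consequently,

$$\begin{aligned}
\Phi(u,w(u),h)&=\Phi(u,Y(u),h)+h^pf_yU+\widetilde O(h^{p+1}),\\
\frac{w(u+h)-w(u)}h&=\int_0^1Y'(u+sh)\,\mathrm ds+h^pU'+\widetilde O(h^{p+1}).
\end{aligned}$$

The difference of these lines is $h^p(d+f_yU-U')+\widetilde O(h^{p+1})$, and the bracket vanishes. Equation 7 with $w_n=w(nh)$ therefore gives

$$y_N-Y(T)=h^pU(T)+\widetilde O(h^{p+1}).$$

Since $h=pT/M$, set $A_m(g)=(pT)^pU(T)$. This is measurable in $z$, being the pointwise limit of $M^pE_m$. All moments of $Z$ are finite, so taking $L_2$ norms proves Equation 8. □

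### A.2 Continuity without computing the coefficients

We indicate the perturbation by a superscript. The formulas for the increments give $|\Phi^g-\Phi^0|\le(1+T|q|)\|g\|_\infty$. Apply Equation 7 to the perturbed scheme, with the unperturbed iterates as $(w_n)$. This yields $|y_N^g-y_N^0|\le C\|g\|_\infty$. For the exact flows, $q<0$ gives

$$|B^g-B^0|=|Y^g(T)-Y^0(T)|=\Big|\int_0^Te^{q(T-u)}g(u,Y^g(u))\,\mathrm du\Big|\le T\|g\|_\infty.$$

Thus $\|E_m^g-E_m^0\|\le C\|g\|_\infty$. By Lemma 3, for every even $M$,

$$\|A_m(g)-A_m(0)\|\le C/M+CM^p\|g\|_\infty.$$

Choosing first $M$ large and then $\|g\|_\infty$ small shows that $A_m(g)\to A_m(0)$ as $\|g\|_\infty\to0$, uniformly within the $C_b^3$ ball.

At $g=0$ we have $B^0=(e^a-k_\star)Z\ne0$, and Equation 6 gives $A_{\mathrm E}(0)=-c_{\mathrm E}Z/\sigma$ and $A_{\mathrm H}(0)=c_{\mathrm H}Z/\sigma$. The four quantities

$$\|B^g\|,\qquad c_{\mathrm E}(g):=\|A_{\mathrm E}(g)\|,\qquad c_{\mathrm H}(g):=\|A_{\mathrm H}(g)\|,\qquad c_R(g):=-\frac{\langle B^g,A_{\mathrm E}(g)\rangle}{\|B^g\|}$$

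therefore tend to the positive numbers $\|B^0\|$, $c_{\mathrm E}$, $c_{\mathrm H}$, and $c_{\mathrm E}$, respectively. Fix $\varepsilon>0$ so that each exceeds half its limit whenever $\|g\|_\infty<\varepsilon$.

### A.3 The two rankings in $W_2$

All estimates below are uniform over the chosen $g$. The first two lines of Equation 5 follow from Lemma 3. For the third, we use

$$0\le\|B+E_m\|-\|B\|-\frac{\langle B,E_m\rangle}{\|B\|}\le\frac{\|E_m\|^2}{2\|B\|}.$$

The left inequality is Cauchy–Schwarz. The right one rearranges $2\|B\|\|B+E_m\|\le\|B\|^2+\|B+E_m\|^2$. Combining this with Lemma 3 gives

$$R_{\mathrm E}=\|B\|-c_R(g)/M+O(M^{-2}),\qquad R_{\mathrm H}=\|B\|+O(M^{-2}).$$

This completes Equation 5 and shows that $R_{\mathrm E}/R_{\mathrm H}\to1$. The coefficients have uniform positive lower bounds, so $D_{\mathrm H}<D_{\mathrm E}$ and $R_{\mathrm E}<R_{\mathrm H}$ beyond one threshold $M_0$.

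It remains to identify these errors with Wasserstein distances. If $\varphi,\psi$ are nondecreasing and $\varphi(Z),\psi(Z)\in L_2$, optimality of the monotone coupling (Villani, 2003, Theorem 2.18) gives

$$W_2\big(\mathcal L(\varphi(Z)),\mathcal L(\psi(Z))\big)=\|\varphi(Z)-\psi(Z)\|.$$

The target map $z\mapsto k_\star z$ is increasing. So is $z\mapsto Y(T)$, because solutions of a scalar Lipschitz ODE cannot cross. Enlarge $M_0$ to an even integer above $2TL$. Every solver step then has derivative $1+h\Phi_y\ge1-hL>0$, so both numerical endpoint maps are increasing. The four $W_2$ identities in Equation 4 follow. □
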